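\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}
\usepackage[letterpaper,margin=1.2truein]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\JS}{{\sf JS}}
\newcommand{\MMD}{{\sf MMD}}
\newcommand{\sig}{{\sf sigmoid}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\osc}{osc}

\title{Robust Estimation and Fixed Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative adversarial nets estimate a $p$-dimensional Gaussian mean at the minimax rate under Huber's $\epsilon$-contamination model, and their robustness has been explained by the matching of nonlinear features. We determine how much of this robustness survives when the features are fixed in advance. For the best choice of $d$ bounded features, with means known to precision $\tau\leq\epsilon$, the minimax squared error is of order
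$$\epsilon^2\vee\frac{p\epsilon^2}{\log d\cdot\log(d\wedge e\epsilon/\tau)},$$
once $d$ exceeds a fixed power of $p$. The optimal rate, which a single trainable sigmoid unit attains, therefore takes $\exp(\Theta(\sqrt p))$ fixed features when the means are exact, and $\exp(\Theta(p))$ at precision $\epsilon$. Random cosine features attain the whole trade-off. For exact means we also find the leading constant of the local modulus of continuity. Lower bounds follow for JS-GAN with a frozen hidden layer and for MMD-GAN with an arbitrary bounded kernel.
\end{abstract}

\section{Introduction}

Huber's contamination model \cite{huber} for a normal mean consists of i.i.d. observations
\begin{equation}
X_1,\dots,X_n\sim P=(1-\epsilon)N(\theta,I_p)+\epsilon Q,\label{eq:huber}
\end{equation}
where nothing is assumed about $Q$. Under the squared $\ell_2$ loss, Tukey's median attains the minimax rate $\frac pn\vee\epsilon^2$, whereas the coordinatewise median pays $p\epsilon^2$ for the contamination \cite{cgr}. The factor $p$ can also be removed in polynomial time, by repeatedly searching the data for suspicious directions \cite{dkk16,lrv,dkk18,dkpp}.

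Gao, Liu, Yao and Zhu \cite{glyz} discovered that generative adversarial nets (GANs) attain the minimax rate as well. For TV-GAN, a discriminator with one trainable sigmoid unit is enough. For JS-GAN, they use a hidden layer, and they explain its role through feature matching. The output layer compares the means of the hidden features under the data and under the model. Linear features lead to the sample mean, and so robustness calls for nonlinear ones. Extensions to other losses and models are given in \cite{gyz,wu,zjj}.

A trained hidden layer is nonlinear, but it is also adapted to the data, and this adaptation is what makes the discriminator's problem nonconcave. If nonlinearity alone were enough, one could design a good feature map once and match its mean. This would give a concave inner problem and a single pass over the data. The goal of this paper is to find out exactly how far the results of \cite{glyz} can be improved in this direction. Our contributions are as follows.
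\begin{enumerate}
\item For any $d$ features, bounded or not, there are two distributions of the form (\ref{eq:huber}) with \emph{identical} feature means whose centers are at least $c\epsilon\sqrt p/\log d$ apart. At finite precision the distance is larger, up to order $\epsilon\sqrt{p/\log d}$ (Theorem \ref{thm:lower}).
\item These bounds are attained, together with the sampling term $p/n$, by matching random cosine features in a suitable seminorm (Theorems \ref{thm:upper} and \ref{thm:rate}). In particular, $e^{O(\sqrt p)}$ fixed features give the minimax rate. This is far fewer than the $e^{\Theta(p)}$ directions in a net of the sphere.
\item For $\log p\ll\log d\ll\sqrt p$, the largest distance that the best $d$ features fail to resolve in a local parameter space is
$$(1+o(1))\,\pi\arcsin\Big(\frac{\epsilon}{1-\epsilon}\Big)\frac{\sqrt p}{\log d}$$
for every fixed $\epsilon\in(0,1/2)$ (Theorem \ref{thm:constant}).
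\item If the hidden layer of the JS-GAN in \cite{glyz} is frozen, then $e^{\Theta(p)}$ units are necessary and sufficient for all near-minimizers covered by their proof to be rate-optimal (Theorem \ref{thm:JS}). For MMD-GAN, whose suitability is raised as a question in \cite{glyz}, no bounded kernel gives such a guarantee (Theorem \ref{thm:MMD}).
\end{enumerate}

The closest statistical results concern particular estimators. He and Simpson \cite{hs} show that locally linear estimators cannot have minimax bias in high dimensions. Wu et al.\ \cite{wu} show that MMD-GAN with a Gaussian kernel is suboptimal. Wang and Tan \cite{wt} obtain a concave inner problem from fixed spline features, with a contamination term $\epsilon\sqrt p$ in the $\ell_2$ bound for their hinge GAN. The limits of approximating Tukey's depth by random directions are studied in \cite{blo}, and those of approximating a neuron by random features in \cite{ys}. None of these results covers all feature maps and all ways of using their means. In learning theory, our procedures are called non-adaptive statistical query algorithms \cite{kearns}. Dagan and Feldman \cite{df} use moment matching to prove lower bounds against such algorithms for large-margin classification. For the normal mean, the statistical query lower bound of \cite{dks} allows adaptive queries, but it concerns total variation contamination and a factor that is logarithmic in $1/\epsilon$.

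Our methods come from the geometry of Banach spaces. The analytic core of the lower bound is the proof of Pisier's $K$-convexity inequality \cite{pisier}, which we use both in its complex-analytic form and in the form of Bourgain and Milman \cite{bm}. Razborov \cite{razborov} uses a similar argument in quantum communication. The exponent $\sqrt p$ has a precursor in Bourgain's example \cite{bourgain} of a bounded function on the cube with a large linear part and only $2^{O(\sqrt p)}$ Fourier coefficients, also built by random sampling; see \cite{iyer} for an exposition. What we add is the link to Huber's model, the trade-off with precision, the estimator and the exact constant.

Section \ref{sec:frame} formulates the problem, and Section \ref{sec:main} gives its minimax rate. The constant is in Section \ref{sec:const}, and the consequences for GANs are in Section \ref{sec:gan}. After a discussion in Section \ref{sec:disc}, all results are proved in Section \ref{sec:pf}.

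We use the following notation. Write $P_\theta=N(\theta,I_p)$, and let $E_\theta$ and $E_P$ be the expectations under $P_\theta$ and $P$. The $\ell_2$, $\ell_1$ and $\ell_\infty$ norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$, and $\osc(f)=\sup f-\inf f$. The symbols $\vee$ and $\wedge$ denote maximum and minimum. Positive constants $c,C,C_0$, and those hidden in $\lesssim$ and $\asymp$, are universal, and $a\ll b$ means $a/b\to0$. All functions are measurable. A \emph{$\gamma$-minimizer} is a point at which an objective is within $\gamma$ of its infimum. Throughout, $0<\epsilon<1/2$ and $d\geq p\vee3$.

\section{Robust Estimation and Feature Matching}\label{sec:frame}

Fix a feature map $g:\R^p\to\R^d$ and a set of output weights $\W\subset\R^d$. The JS-GAN with hidden layer $g$ minimizes over $\eta$ the restricted divergence
\begin{equation}
\JS_g(P,P_\eta)=\sup_{w\in\W}\left[E_P\log\big(2\,\sig(w^Tg)\big)+E_\eta\log\big(2\,\sig(-w^Tg)\big)\right],\label{eq:JS}
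\end{equation}
where $\sig(t)=1/(1+e^{-t})$. By Proposition 3.1 of \cite{glyz}, if $\W$ is a convex neighborhood of zero, then (\ref{eq:JS}) vanishes exactly when $E_Pg=E_\eta g$. Their theory takes the weights to be small. Since
\begin{equation}
\log(2\,\sig(t))=t/2-\log\cosh(t/2)\in[t/2-t^2/8,\ t/2],\label{eq:taylor}
\end{equation}
the procedure is then close to
\begin{equation}
\wh\theta=\argmin_{\eta}\sup_{w\in\W}w^T(y-E_\eta g),\label{eq:FM}
\end{equation}
where $y$ is the vector of feature means of the data.

We allow any function of $y$ in place of (\ref{eq:FM}). This includes the generalized method of moments \cite{hansen}, learning from sketches \cite{gribonval}, and depth computed from a fixed finite family of halfspaces. With $\Theta=\{\theta:\|\theta\|\leq\sqrt p\}$, define
\begin{equation}
\mathcal R(d,\tau)=\inf_{g:\R^p\to[-1,1]^d}\ \inf_{T:\R^d\to\R^p}\ \sup_{\theta\in\Theta,\,Q}\ \sup_{\|y-E_Pg\|_\infty\leq\tau}\|T(y)-\theta\|^2.\label{eq:risk}
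\end{equation}
The precision $\tau$ accounts for rounding, sampling or other errors in $y$. At $\tau=0$, the quantity (\ref{eq:risk}) is the squared minimax bias among all functionals of $d$ feature means. The ball $\Theta$ is where the parameter lies once the data are centered at the coordinatewise median; we return to this point after Theorem \ref{thm:rate}.

\section{Robust Mean Estimation via Fixed Features}\label{sec:main}

\subsection{Lower Bounds for Arbitrary Features}

Our hard instances are pairs of the form
\begin{equation}
P_+=(1-\epsilon)P_\theta+\epsilon Q_+,\qquad P_-=(1-\epsilon)P_{-\theta}+\epsilon Q_-,\label{eq:pair}
\end{equation}
with finitely supported $Q_+$ and $Q_-$. An estimator that receives the same input from both has error at least $\|\theta\|$ on one of them.

\begin{thm}\label{thm:lower}
In each of the following cases there is a pair (\ref{eq:pair}) with $\|\theta\|_\infty\leq\epsilon$ and the stated properties.
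\begin{enumerate}[(i)]
\item If $g:\R^p\to\R^d$ is integrable under $P_\eta$ for all $\eta\in\Theta$, then
$$E_{P_+}g=E_{P_-}g\qquad\text{and}\qquad\|\theta\|^2\geq\frac{c\,p\epsilon^2}{(\log d)^2}.$$
\item If $g:\R^p\to[-1,1]^d$, $0<\tau\leq\epsilon$ and $s=\log(e\epsilon/\tau)$, then
$$\|E_{P_+}g-E_{P_-}g\|_\infty\leq\tau\qquad\text{and}\qquad\|\theta\|^2\geq\frac{c\,p\epsilon^2}{s\,(s\vee\log d)}.$$
If $g$ is random, the pair can be chosen to depend only on its distribution, and the first inequality holds with probability at least $0.99$.
\end{enumerate}
\end{thm}

Part (i) assumes no regularity of the features, and it is not caused by a lack of data or of numerical accuracy. Part (ii) shows that at finite precision it does not suffice to keep the features secret from the contamination.

\subsection{Results for Random Cosine Features}\label{sec:cos}

Fix $1\leq s\leq\log d$, and set
$$m=\lfloor d/2\rfloor,\qquad\sigma^2=\frac{s}{512p},\qquad M=e^{s/16},\qquad r^2=1\wedge\frac{\sigma^2\log d}{8}.$$
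Let $\bar x$ be the projection of $x$ onto the centered ball of radius $8\sqrt p$. Draw $\nu_1,\dots,\nu_m$ independently from $N(0,\sigma^2I_p)$, and define
\begin{equation}
g_j(x)=M^{-1}\exp\left(\sigma^2\|\bar x\|^2/2+i\nu_j^T\bar x\right),\qquad j=1,\dots,m.\label{eq:features}
\end{equation}
As $|g_j|\leq1$, the real and imaginary parts form at most $d$ features with values in $[-1,1]$. We identify $\mathbb C^m$ with $\R^{2m}$.

The output weights are importance sampling weights. Let $\ell_\xi$ be the density of $N(\xi,\sigma^2I_p)$ with respect to $N(0,\sigma^2I_p)$. Take a $\frac12$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\leq5^p$, and put
$$\Xi=\{2^{-l}ru:u\in\mathcal N,\ l=0,\dots,p\},\qquad w_\xi=\frac Mm\left(\ell_\xi(\nu_j)\wedge d^{1/4}\right)_{j=1}^m.$$
The estimator is
\begin{equation}
\wh\theta=\argmin_{\eta\in\Theta}\max_{\xi\in\Xi}\left|w_\xi^T(y-E_\eta g)\right|.\label{eq:est}
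\end{equation}
It has the form (\ref{eq:FM}), where the weight set $\W_s$ is the convex hull of the real linear functionals $z\mapsto\mathrm{Re}(e^{ib}w_\xi^Tz)$ with $b\in\R$ and $\xi\in\Xi$. We will see that $w_\xi^Tg(x)$ is uniformly close to $e^{i\xi^T\bar x}$. Thus (\ref{eq:est}) is a characteristic function estimator \cite{fm} computed from random Fourier features \cite{rr}. It does not use the value of $\epsilon$.

\begin{thm}\label{thm:upper}
Let $d\geq(2p)^{C_0}$ for a sufficiently large $C_0$. With probability at least $1-e^{-p}$, the features (\ref{eq:features}) have the following property. Suppose $\frac pn+\epsilon^2\leq c$, and consider observations (\ref{eq:huber}) with any $\theta\in\Theta$ and any $Q$. Then, with probability at least $1-e^{-(p+n\epsilon^2)}-e^{-(\sqrt n+n\epsilon)}$,
$$\|\wh\theta-\theta\|^2\leq C\left(\frac pn\vee\epsilon^2\vee\frac{p\epsilon^2}{s\log d}\right)$$
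for every $y$ with $\|y-\frac1n\sum_{k=1}^ng(X_k)\|_\infty\leq e^{1-s}\epsilon$. The bound also holds for $n=\infty$, with $E_Pg$ in place of the sample average.
\end{thm}

\subsection{The Minimax Rate}

\begin{thm}\label{thm:rate}
For $d\geq(2p)^{C_0}$ and $0\leq\tau\leq\epsilon\leq c$, with the convention $\epsilon/0=\infty$,
$$\mathcal R(d,\tau)\asymp\epsilon^2\vee\frac{p\epsilon^2}{\log d\cdot\log(d\wedge e\epsilon/\tau)}.$$
\end{thm}

Polynomially many features therefore improve on the squared error $p\epsilon^2$ of the coordinatewise median by at most a factor of order $(\log p)^2$. The rate $\epsilon^2$ is reached exactly when
$$\log d\ \gtrsim\ \sqrt p\vee\frac{p}{\log(e\epsilon/\tau)}.$$

The theorem has a finite-sample counterpart. Suppose $y$ is only known to be within $\tau$ of the sample average, with $n\geq Cp$ and $n\tau^2\geq C\log d$. Use Theorem \ref{thm:lower} at precision $\tau/2$. By Hoeffding's inequality, $y=E_{P_+}g$ is a valid input under each of $P_+$ and $P_-$ with probability at least $0.99$. Together with the usual lower bound $p/n$ and Theorem \ref{thm:upper}, this gives the rate $\frac pn\vee\mathcal R(d,\tau)$. Some condition on $n\tau^2$ is needed here, because one exact sample average can encode an entire discretized sample in its digits.

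The rate is also unchanged if $\theta$ ranges over $\R^p$ and the features are evaluated after centering at the coordinatewise median of $P$. For the upper bound, centering moves the parameter into $\Theta$. For the lower bound, take the pair of Theorem \ref{thm:lower} at contamination level $\epsilon/(4-3\epsilon)$ and precision $\tau/4$, and mix both members with an atom of mass $3\epsilon/4$ at zero. The results are of the form (\ref{eq:huber}), and $\|\theta\|_\infty\leq\epsilon/2$. Each event $\{X_j<0\}$ or $\{X_j>0\}$, for a coordinate $j$, has probability at most $(1-\epsilon)(\frac12+\frac\epsilon5)+\frac\epsilon4<\frac12$. Both medians are thus zero, and centering has no effect.

\section{The Exact Constant}\label{sec:const}

The effect of contamination is measured by a modulus of continuity \cite{dl,cgr}. Its analogue for $d$ features and a ball of radius $R$ is
$$\omega(d,R)=\inf_{g}\ \sup\left\{\|\theta-\theta'\|:\ \|\theta\|\vee\|\theta'\|\leq R,\ E_Pg=E_{P'}g\ \text{for some }Q,Q'\right\}.$$
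Here $P=(1-\epsilon)P_\theta+\epsilon Q$ and $P'=(1-\epsilon)P_{\theta'}+\epsilon Q'$, and the infimum is over bounded $g:\R^p\to\R^d$. The minimax bias over the ball lies between $\omega/2$ and $\omega/\sqrt2$, the latter by Jung's theorem.

\begin{thm}\label{thm:constant}
Fix $\epsilon\in(0,1/2)$. Let $p\to\infty$ with $\log p\ll\log d\ll\sqrt p$ and $\sqrt p/\log d\ll R\ll\sqrt p$. Then
$$\omega(d,R)=(1+o(1))\,\pi\arcsin\Big(\frac{\epsilon}{1-\epsilon}\Big)\frac{\sqrt p}{\log d}.$$
\end{thm}

When the whole distribution $P$ is available, the modulus is $2\Phi^{-1}\big(\frac1{2(1-\epsilon)}\big)$, where $\Phi$ is the standard normal distribution function, and the optimal discriminator is the sign of a linear function. With $d$ fixed features, the proof shows that this role is taken by the oscillating functions $\sin\big(t\artanh(u^Tx/\|x\|)+b\big)$, with frequency $t$ up to $\frac2\pi\log d$.

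\section{GANs with Frozen Discriminator Features}\label{sec:gan}

\subsection{Results for JS-GAN}

Theorem 3.2 of \cite{glyz} uses a trained hidden layer with bounded activations and output weights $\|w\|_1\leq\kappa$, where $\kappa=O(\epsilon)$ at the population level. Its proof has slack of order $\kappa\epsilon$, and it shows that every $\kappa\epsilon$-minimizer has squared error $O(\epsilon^2)$. The next result gives the cost of freezing the hidden layer. Objectives are minimized over $\eta\in\Theta$.

\begin{thm}\label{thm:JS}
In each of the following cases there are a distribution (\ref{eq:huber}) with $\theta\in\Theta$ and a $\gamma$-minimizer $\eta$ of (\ref{eq:JS}) with the stated error.
\begin{enumerate}[(i)]
\item If $g:\R^p\to[-1,1]^d$, $\W=\{w:\|w\|_1\leq\kappa\}$, $0<\kappa\leq\epsilon$ and $\gamma=\kappa\epsilon$, then
$$\|\eta-\theta\|^2\geq c\,p\epsilon^2/\log d.$$
\item If $g:\R^p\to\R^d$ and $\W$ satisfy $\sup_{w\in\W,x}|w^Tg(x)|\leq\kappa$ with $0<\kappa\leq1$, and $\gamma=4(\kappa/2)^{k+1}$ for an integer $k\geq1$, then
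$$\|\eta-\theta\|^2\geq c\,p\epsilon^2/(k\log d)^2.$$
\end{enumerate}
Conversely, let $d\geq(2p)^{C_0}$ and $\kappa\leq\epsilon\leq c$. There are choices of $(g,\W)$ for which every $\kappa\epsilon$-minimizer has squared error at most $C\epsilon^2(1\vee p/\log d)$ in case (i), and at most $C\epsilon^2(1\vee p/(\log d)^2)$ in case (ii), uniformly over $\theta\in\Theta$ and $Q$.
\end{thm}

The features may be the output of a network of any depth. By (ii), a polynomial width remains insufficient if the $\ell_1$ ball is replaced by any other constraint that keeps the log-odds small, even when the optimization error is an arbitrary fixed power of $\kappa$.

\subsection{Results for MMD-GAN}

A kernel $K$ supplies infinitely many fixed features. We assume that $K(x,x)\leq1$ and that its reproducing kernel Hilbert space is separable. The discrepancy $\MMD(P,P')$ is the supremum of $E_Pf-E_{P'}f$ over the unit ball of this space.

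\begin{thm}\label{thm:MMD}
For every such kernel and every $0<\gamma\leq\epsilon$, there are a distribution (\ref{eq:huber}) with $\theta\in\Theta$ and a $\gamma$-minimizer $\eta$ of $\MMD(P,P_\eta)$ such that
$$\|\eta-\theta\|^2\geq\frac{c\,p\epsilon^2}{(\log(e\epsilon/\gamma))^2}.$$
\end{thm}

The kernel may depend on $p$ and $\epsilon$, and it need not be translation invariant or smooth.

\section{Discussions}\label{sec:disc}

\paragraph{Width against Precision.}
The construction explains the shape of the rate. A bounded wave of frequency $r$ detects a shift of length $\epsilon/r$ in spite of the contamination. To synthesize such waves in all directions from frequencies drawn from $N(0,\sigma^2I_p)$, importance sampling needs $\log d\gtrsim r^2/\sigma^2$. On a ball of radius of order $\sqrt p$, the synthesized wave is damped by $e^{-O(\sigma^2p)}$, which costs $s\asymp\sigma^2p$ digits. Multiplying the two relations gives $r^2\lesssim s\log d/p$. The damped wave must also exceed the Monte Carlo error $d^{-1/2}$, so that only $O(\log d)$ digits are useful. Theorem \ref{thm:lower} says that no other feature map avoids these costs.

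\paragraph{Limitations and Future Projects.}
The lower bounds hold for all $d\geq p\vee3$, but we match them only for $d\geq(2p)^{C_0}$. Theorem \ref{thm:constant} determines the minimax bias only up to a factor $\sqrt2$. For estimators of the form (\ref{eq:FM}), Theorem \ref{thm:lower}(i) applies to exact minimizers, while Section \ref{sec:gan} concerns approximate ones. Finally, Theorem \ref{thm:JS} assumes bounded log-odds, as does the theory in \cite{glyz}. With large log-odds, the objective (\ref{eq:JS}) is no longer approximately a function of a few feature means, and our results do not apply.

\section{Proofs}\label{sec:pf}

Section \ref{sec:lem} contains the duality argument, its analytic counterpart and the approximation property of (\ref{eq:features}). The theorems are derived from them in Section \ref{sec:thm}. Throughout, $U$ and $Z$ are independent $N(0,I_p)$ vectors.

\subsection{Some Auxiliary Lemmas}\label{sec:lem}

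The first four lemmas treat two settings in parallel.
\begin{enumerate}[(a)]
\item The map $g:\R^p\to\R^d$ is integrable under $P_\eta$ for all $\eta\in\Theta$. We call $\theta\in\Theta$ \emph{hidden} if $E_{P_+}g=E_{P_-}g$ for some pair (\ref{eq:pair}). The class $\mathcal F$ consists of all $f=w^Tg+b$ with $\sup|f|\leq1$.
\item We are given $q\geq2$, $B\geq1$, a $\sigma$-finite measure $\mu$, and a jointly measurable family $g(x)=(g_\alpha(x))_\alpha$ with $\sup_x\int|g_\alpha(x)|^qd\mu(\alpha)\leq1$. We call $\theta\in\Theta$ \emph{hidden} if $\|E_{P_+}g-E_{P_-}g\|_{L_q(\mu)}<\epsilon/B$ for some pair (\ref{eq:pair}). The class $\mathcal F$ consists of all $f=\int w_\alpha g_\alpha d\mu+b$ with $\sup|f|\leq1$ and $\|w\|_{L_{q'}(\mu)}\leq2B$, where $1/q+1/q'=1$.
\end{enumerate}

\begin{lemma}\label{lem:dual}
In either setting, if $\theta\in\Theta$ is not hidden, then $E_\theta f-E_{-\theta}f\geq\frac{2\epsilon}{1-\epsilon}$ for some $f\in\mathcal F$.
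\end{lemma}
\begin{proof}
Let $\mathcal K$ be the convex set of all $E_{Q_-}g-E_{Q_+}g$ with finitely supported $Q_\pm$, and let $z=\frac{1-\epsilon}{\epsilon}(E_\theta g-E_{-\theta}g)$. The possible values of $E_{P_+}g-E_{P_-}g$ form the set $\epsilon(z-\mathcal K)$. The supremum over $\mathcal K$ of a linear functional $w$ is $\osc(\langle w,g\rangle)$.

In setting (a), $z$ belongs to the linear span of $\mathcal K$, since it is an average of multiples of differences $g(x)-g(x')$. It does not belong to $\mathcal K$. Separation within this finite-dimensional span gives a nonzero $w$ in the span with $w^Tz\geq\osc(w^Tg)$. The oscillation is therefore finite, and it is positive because $w$ is not orthogonal to $\mathcal K$. Rescale $w$ so that the oscillation equals $2$.

In setting (b), $z$ lies outside the open convex set $\mathcal K+\{h:\|h\|_{L_q}<1/B\}$. The Hahn--Banach theorem gives a nonzero $w\in L_{q'}(\mu)$ with $\langle w,z\rangle\geq\osc(\langle w,g\rangle)+\|w\|_{L_{q'}}/B$. Rescale $w$ so that the right side equals $2$.

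In both cases $\langle w,z\rangle\geq2$, and $f=\langle w,g\rangle+b$ belongs to $\mathcal F$ for a suitable $b$.
\end{proof}

Let $\Pi_j$ be the orthogonal projection in $L_2(P_0)$ onto the span of the Hermite polynomials of total degree $j$. We use two standard facts \cite{janson}. Mehler's formula states that for $h_1,h_2\in L_2(P_0)$ and $|\rho|\leq1$,
$$\E\, h_1(U)h_2\big(\rho U+\sqrt{1-\rho^2}Z\big)=\sum_{j\geq0}\rho^j\langle\Pi_jh_1,\Pi_jh_2\rangle.$$
Hypercontractivity gives $\|\Pi_jh\|_{L_q(P_0)}\leq(q-1)^{j/2}\|h\|_{L_2(P_0)}$ for $q\geq2$.

\begin{lemma}\label{lem:series}
Let $S\subset\R^p$ be compact and $\delta>0$. Suppose $\delta S\subset\Theta$ and no point of $\delta S$ is hidden. Then, for any $0<\Delta<\frac{2\epsilon}{1-\epsilon}$, there is a real power series $\psi(\rho)=\sum_ja_j\rho^j$ with $\sum_j|a_j|<\infty$ and $|\psi|\leq1$ on $[-1,1]$, such that
$$\psi(\rho_\delta)-\psi(-\rho_\delta)\geq\Delta\,\Prob(U\in S),\qquad\text{where }\rho_\delta=\delta/\sqrt{1+\delta^2}.$$
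In setting (a), $\sum_j|a_j|\leq\sqrt{d+1}$. In setting (b), $|a_j|\leq2Bq^{j/2}$ for all $j$.
\end{lemma}
\begin{proof}
The sets $\{u:E_{\delta u}f-E_{-\delta u}f>\Delta\}$, for $f\in\mathcal F$, are open because $f$ is bounded. They cover $S$ by Lemma \ref{lem:dual}. Hence $S$ has a finite Borel partition $\{S_l\}$, with functions $f_l\in\mathcal F$ such that $E_{\delta u}f_l-E_{-\delta u}f_l>\Delta$ on $S_l$. Write $\wt f(x)=f(\sqrt{1+\delta^2}\,x)$ and define
$$\psi(\rho)=\sum_l\E\,\mathbb I_{S_l}(U)\,\wt f_l\big(\rho U+\sqrt{1-\rho^2}Z\big).$$
Then $|\psi|\leq1$, and $\psi(\pm\rho_\delta)=\sum_l\E\,\mathbb I_{S_l}(U)f_l(Z\pm\delta U)$, which gives the displayed inequality. By Mehler's formula, $a_j=\sum_l\langle\mathbb I_{S_l},\Pi_j\wt f_l\rangle$, and these coefficients are absolutely summable.

In setting (a), let $e_1,\dots,e_D$, with $D\leq d+1$, be an orthonormal basis of the span of the $\wt f_l$ in $L_2(P_0)$. Put $h_k=\sum_l\langle\wt f_l,e_k\rangle\mathbb I_{S_l}$. Then $\sum_kh_k^2\leq1$ pointwise and $a_j=\sum_k\langle\Pi_jh_k,\Pi_je_k\rangle$. Two applications of the Cauchy--Schwarz inequality give $\sum_j|a_j|\leq\sum_k\|h_k\|_{L_2(P_0)}\leq\sqrt D$.

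In setting (b), $|a_0|=|\psi(0)|\leq1$. For $j\geq1$, the projection $\Pi_j$ annihilates constants, and it commutes with the integral over $\alpha$ by Fubini's theorem. H\"older's inequality bounds each $|\Pi_j\wt f_l(u)|$ by $2B(\int|\Pi_j\wt g_\alpha(u)|^qd\mu)^{1/q}$. By Jensen's inequality and hypercontractivity,
$$|a_j|\leq2B\left(\int\E|\Pi_j\wt g_\alpha(U)|^qd\mu\right)^{1/q}\leq2Bq^{j/2}\left(\int\E|\wt g_\alpha(U)|^qd\mu\right)^{1/q}\leq2Bq^{j/2}.\qedhere$$
\end{proof}

\begin{lemma}\label{lem:bern}
Suppose $\psi(\rho)=\sum_ja_j\rho^j$ satisfies $|\psi|\leq1$ on $[-1,1]$ and $|a_j|\leq\Gamma A^j$, with $A,\Gamma\geq1$. Then $|\psi(\rho)-\psi(-\rho)|\leq CA\rho\log(e\Gamma)$ for $0\leq\rho\leq1/(4A)$.
\end{lemma}
\begin{proof}
The coefficients of $h(t)=\psi(t/(2A))$ are bounded by $\Gamma2^{-j}$. Let $h_k$ be its Taylor polynomial of degree $k=\lceil\log_2(2\Gamma)\rceil$. Then $|h-h_k|\leq\Gamma2^{-k}\leq1$ on $[-1,1]$. Since $j2^{1-j}\leq1$, we also have $|h'-h_k'|\leq1$ on $[-\frac12,\frac12]$. Bernstein's inequality for polynomials gives $|h_k'(t)|\leq2k/\sqrt{1-t^2}$. Therefore $|h'|\leq4k$ on $[-\frac12,\frac12]$, and the claim follows.
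\end{proof}

Define the compact set
$$S_0=\left\{u:\ \sqrt p/2\leq\|u\|\leq6\sqrt p,\ \|u\|_\infty\leq\sqrt{2\log(50p)}\right\}.$$

\begin{lemma}\label{lem:hide}
Let $0<\delta\leq c\epsilon/\log d$ in setting (a), or $0<\delta\leq c\epsilon/(\sqrt q\log(eB))$ in setting (b), for a sufficiently small $c$. Then $\delta u$ is hidden for some $u\in S_0$.
\end{lemma}
\begin{proof}
The Paley--Zygmund inequality, Markov's inequality and a union bound give $\Prob(U\in S_0)\geq\frac3{16}-\frac1{36}-\frac1{25}>\frac1{10}$. Also $\delta S_0\subset\Theta$. If no point of $\delta S_0$ is hidden, Lemma \ref{lem:series} with $\Delta=\epsilon$ gives $\psi(\rho_\delta)-\psi(-\rho_\delta)\geq\epsilon/10$. Apply Lemma \ref{lem:bern} with $(A,\Gamma)=(1,\sqrt{d+1})$ in setting (a) and $(A,\Gamma)=(\sqrt q,2B)$ in setting (b). As $\rho_\delta\leq\delta$, the same difference is at most $Cc\epsilon$. This is a contradiction for small $c$.
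\end{proof}

The last lemma uses the notation of Section \ref{sec:cos}. Note that $1/(64\sqrt p)\leq r\leq1$, $M\leq d^{1/16}$ and $|\Xi|\leq10^p$. Write $f_\xi=w_\xi^Tg$.

\begin{lemma}\label{lem:approx}
Let $d\geq(2p)^{C_0}$. With probability at least $1-e^{-p}$,
\begin{equation}
\max_{\xi\in\Xi}\sup_{x\in\R^p}\big|f_\xi(x)-e^{i\xi^T\bar x}\big|\leq r/32.\label{eq:approx}
\end{equation}
On this event, $|f_\xi|\leq2$ and $\|w_\xi\|_1\leq2M$ for all $\xi\in\Xi$, and
\begin{equation}
\max_{\xi\in\Xi}|E_\theta f_\xi-E_\eta f_\xi|\geq\tfrac18\big(1\wedge r\|\theta-\eta\|\big)\qquad\text{for all }\theta,\eta\in\Theta.\label{eq:sep}
\end{equation}
\end{lemma}
\begin{proof}
Fix $\xi\in\Xi$ and put $L_j=\ell_\xi(\nu_j)\wedge d^{1/4}$. We have
$$\E\,\ell_\xi(\nu_1)e^{i\nu_1^Tx}=e^{i\xi^Tx-\sigma^2\|x\|^2/2},\qquad\E\,\ell_\xi(\nu_1)^2=e^{\|\xi\|^2/\sigma^2}\leq d^{1/8}.$$
Replacing $\ell_\xi(\nu_1)$ by $L_1$ thus changes the first expectation by at most $d^{1/8}/d^{1/4}=d^{-1/8}$. Next consider
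$$V=\sup_{\|x\|\leq8\sqrt p}\Big|\frac1m\sum_{j=1}^mL_j\cos(\nu_j^Tx)-\E L_1\cos(\nu_1^Tx)\Big|.$$
The maps $t\mapsto L_j(\cos t-1)$ vanish at zero and are $d^{1/4}$-Lipschitz. Symmetrization and the contraction inequality \cite{lt} give
$$\E V\lesssim d^{1/4}\,\frac{1+\sqrt p\,(\E\|\nu_1\|^2)^{1/2}}{\sqrt m}\lesssim d^{-1/4}\sqrt{ps}.$$
By McDiarmid's inequality, $V\lesssim d^{-1/4}\sqrt{ps}$ with probability at least $1-e^{-5p}$. The same holds with the sine in place of the cosine. Take a union bound over $\Xi$ and multiply by $e^{\sigma^2\|\bar x\|^2/2}\leq M$. With probability at least $1-e^{-p}$, the left side of (\ref{eq:approx}) is at most
$$d^{1/16}\left(d^{-1/8}+Cd^{-1/4}\sqrt{p\log d}\right).$$
For large $C_0$ this is at most $1/(2048\sqrt p)\leq r/32$. The bound on $|f_\xi|$ follows, and $\|w_\xi\|_1=Mf_\xi(0)\leq2M$.

To prove (\ref{eq:sep}), write $v=\theta-\eta$ and choose $u\in\mathcal N$ with $u^Tv\geq\|v\|/2$. Let $l$ be the smallest index for which $\xi=2^{-l}ru$ has $\xi^Tv\leq1$. It satisfies $l\leq p$ because $\|v\|\leq2\sqrt p\leq2^p$. Then $\xi^Tv\geq\frac12(1\wedge r\|v\|)$, and so
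$$\big|E_\theta e^{i\xi^TX}-E_\eta e^{i\xi^TX}\big|=2e^{-\|\xi\|^2/2}\sin(\xi^Tv/2)\geq\tfrac12\xi^Tv\geq\tfrac14(1\wedge r\|v\|).$$
The remainder $h(x)=f_\xi(x)-e^{i\xi^Tx}$ satisfies $|h(x)|\leq r/32+2\,\mathbb I\{\|x\|>8\sqrt p\}$. Since $\Prob(\|Z\|>7\sqrt p)\leq e^{-18p}$, its norm in $L_2(P_\vartheta)$ is at most $r/32+2e^{-9p}\leq r/16$ for every $\vartheta\in\Theta$. Moreover, $\frac{d}{dt}E_{\eta+tv}h=\E[h(\eta+tv+Z)\,v^TZ]$. The Cauchy--Schwarz inequality now gives
$$|E_\theta h-E_\eta h|\leq\tfrac r{16}(2\wedge\|v\|)\leq\tfrac18(1\wedge r\|v\|).$$
Subtracting this from the previous display proves (\ref{eq:sep}).
\end{proof}

\subsection{Proofs of Main Theorems}\label{sec:thm}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For (i), apply Lemma \ref{lem:hide} in setting (a) with $\delta=c\epsilon/\log d$, and note that $\|\delta u\|^2\geq\delta^2p/4$.

For (ii), it suffices to treat a random $g$, since a deterministic event of positive probability is certain. Let $\alpha$ consist of the random seed of $g$ and an independent uniform index in $\{1,\dots,d\}$, let $\mu$ be its law, and let $g_\alpha$ be the corresponding feature. Use setting (b) with
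$$q=2\vee\frac{\log d}{s},\qquad B=\frac{10\,d^{1/q}\epsilon}{\tau}\leq10e^{2s}.$$
Then $\sqrt q\log(eB)\lesssim\sqrt{s(s\vee\log d)}$, so Lemma \ref{lem:hide} applies with $\delta=c\epsilon/\sqrt{s(s\vee\log d)}$. For the resulting pair, Markov's inequality gives
$$\Prob\left(\|E_{P_+}g-E_{P_-}g\|_\infty>\tau\right)\leq d\left(\frac{\epsilon}{B\tau}\right)^q=10^{-q}\leq0.01.$$
In both parts $\delta\leq c\epsilon/\sqrt{\log d}$. Since $d\geq p\vee3$, we get $\|\delta u\|_\infty\leq\epsilon$ for small $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Work on the event of Lemma \ref{lem:approx}, and let $D=\max_{\xi\in\Xi}|w_\xi^T(y-E_\theta g)|$. The definition of $\wh\theta$, the triangle inequality and (\ref{eq:sep}) imply
\begin{equation}
1\wedge r\|\wh\theta-\theta\|\leq16D.\label{eq:basic}
\end{equation}
Couple the data with i.i.d. $Y_1,\dots,Y_n\sim P_\theta$, so that $X_k=Y_k$ except at $N\sim\mathrm{Binomial}(n,\epsilon)$ indices. Then
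$$D\leq2\sqrt2Me^{1-s}\epsilon+\frac{4N}n+\max_{\xi\in\Xi}\Big|\frac1n\sum_{k=1}^nf_\xi(Y_k)-E_\theta f_\xi\Big|.$$
The first term is $O(\epsilon)$. Since $\E e^N\leq e^{2n\epsilon}$, we have $N\leq3n\epsilon+\sqrt n$ with probability at least $1-e^{-(\sqrt n+n\epsilon)}$. Here $1/\sqrt n\leq64r\sqrt{p/n}$.

By (\ref{eq:approx}), the real and imaginary parts of $f_\xi$ are each the sum of an $r$-Lipschitz function and a function bounded by $r$. Gaussian concentration, Hoeffding's inequality and a union bound show that the last term is at most $Cr\sqrt{(p+n\epsilon^2)/n}$ with probability at least $1-e^{-(p+n\epsilon^2)}$.

Thus $D\lesssim\epsilon+r\sqrt{p/n}$, and $16D<1$ when $c$ is small. By (\ref{eq:basic}), $\|\wh\theta-\theta\|\lesssim\epsilon/r+\sqrt{p/n}$. This is the claim, as $r^{-2}\asymp1\vee p/(s\log d)$. For $n=\infty$, the last two terms in the bound on $D$ are replaced by $\max_\xi|E_Pf_\xi-E_\theta f_\xi|\leq4\epsilon$.
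\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The upper bound is Theorem \ref{thm:upper} with $n=\infty$ and $s=\log(d\wedge e\epsilon/\tau)$. The second term of the lower bound is Theorem \ref{thm:lower}(i) when $e\epsilon/\tau\geq d$, and Theorem \ref{thm:lower}(ii) otherwise. For the first term, take $\|\theta\|=\epsilon$. The total variation distance between $P_\theta$ and $P_{-\theta}$ is at most $\epsilon$, so the measure $(1-\epsilon)(P_\theta\vee P_{-\theta})$ has mass at most one. Any probability measure that is at least this measure is of the form (\ref{eq:huber}) for both $\theta$ and $-\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:constant}]
Write $\beta_0=\arcsin\frac{\epsilon}{1-\epsilon}\in(0,\pi/2)$.

\emph{Lower bound.} Fix $0<\beta<\beta_1<\beta_0$, and set
$$L=\tfrac2\pi\log(d+1),\qquad\delta=\sinh(\beta/L),\qquad S=\{u:|\|u\|-\sqrt p|\leq p^{1/4}\}.$$
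Then $\Prob(U\in S)\to1$ and $\rho_\delta=\tanh(\beta/L)$. Uniformly over $u\in S$, we have $2\|\delta u\|=(1+o(1))\pi\beta\sqrt p/\log d\ll R$. It suffices to show that, for large $p$ and every $g$, some point of $\delta S$ is hidden in setting (a). We can then let $\beta\uparrow\beta_0$.

Suppose this fails along a subsequence. Apply Lemma \ref{lem:series} with $\Delta=2\sin\beta_1$, and define
$$h_p(z)=\tfrac12\left[\psi(\tanh(z/L))-\psi(-\tanh(z/L))\right].$$
The map $\tanh$ sends the strip $|\mathrm{Im}\,z|<\pi/4$ onto the unit disk. Hence $h_p$ is analytic on $|\mathrm{Im}\,z|<\pi L/4$, where it is bounded by $\sqrt{d+1}=e^{\pi L/4}$. On the real line it is real, odd and bounded by one. The three lines theorem gives $|h_p(z)|\leq e^{|\mathrm{Im}\,z|}$ on the strip.

As $L\to\infty$, Montel's theorem gives a further subsequence that converges locally uniformly to an entire function $h$. This function is real on $\R$, and
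$$|h(z)|\leq e^{|\mathrm{Im}\,z|},\qquad h(0)=0,\qquad h(\beta)\geq\sin\beta_1.$$
The Duffin--Schaeffer inequality \cite[Section 11.4]{boas} states that an entire function of exponential type at most one, which is real and bounded by one on $\R$, satisfies $h'^2+h^2\leq1$ on $\R$. Thus $\arcsin h$ is $1$-Lipschitz, and $h(\beta)\leq\sin\beta<\sin\beta_1$. This is a contradiction.

\emph{Upper bound.} Fix $\lambda\in(0,1)$ and $\beta\in(\beta_0,\pi/2)$, and now set $L=\frac{2\lambda}\pi\log d$. Let $\mathcal M$ be a $\frac1p$-net of the unit sphere with $|\mathcal M|\leq(3p)^p$. Let $x^\circ\in\mathcal M$ be a point nearest to $x/\|x\|$, chosen arbitrarily for $x=0$. Consider the finitely many functions
\begin{equation}
f(x)=\sin\big(t\artanh(\lambda u^Tx^\circ)+b\big),\label{eq:tests}
\end{equation}
where $u\in\mathcal M$, and $t\in[0,L]$ and $b\in[0,2\pi]$ are multiples of $1/p$. On the unit disk, $|\sin(t\artanh z+b)|\leq e^{\pi L/4}=d^{\lambda/2}$. Its Taylor coefficients $c_j$ are real, and they obey the same bound by Cauchy's estimate. In the Hilbert sum of the tensor powers of $\R^p$, we therefore have $f(x)=\langle W_f,G(x^\circ)\rangle$, where
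$$G(z)=(\lambda^{j/2}z^{\otimes j})_{j\geq0},\qquad W_f=(c_j\lambda^{j/2}u^{\otimes j})_{j\geq0},\qquad\|W_f\|\,\|G(x^\circ)\|\leq\frac{d^{\lambda/2}}{1-\lambda}.$$

We reduce the dimension as in the bound of Lee and Shraibman \cite{ls} on approximate rank. By the Johnson--Lindenstrauss lemma \cite{jl} and polarization, any $N$ unit vectors have a linear image in $\R^d$, for $d\geq C\log N$, that preserves their inner products up to $C\sqrt{\log N/d}$. Let $\Lambda$ be such a map for the normalized vectors $W_f$ and $G(z)$, $z\in\mathcal M$. Here $\log N=O(p\log p)$. The feature map $g(x)=\Lambda G(x^\circ)$ is bounded, and
$$\max_f\sup_x|f(x)-(\Lambda W_f)^Tg(x)|=O\big(d^{(\lambda-1)/2}\sqrt{p\log p}\big)=o(1),$$
because $\log d\gg\log p$. Consequently, $E_Pg=E_{P'}g$ implies
\begin{equation}
E_\theta f-E_{\theta'}f\leq\frac{2\epsilon}{1-\epsilon}+o(1)=2\sin\beta_0+o(1)\qquad\text{for all }f\text{ in (\ref{eq:tests})}.\label{eq:nec}
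\end{equation}

The remaining estimates are uniform over $\|\theta\|\leq R$ and over the functions (\ref{eq:tests}). Under $P_\theta$ we have $u^TX=u^T\theta+O_{\Prob}(1)$ and $\|X\|^2=p+\|\theta\|^2+O_{\Prob}(\sqrt p)$. Hence $u^TX^\circ=u^T\theta/\sqrt{p+\|\theta\|^2}+O_{\Prob}(p^{-1/2})$. The function $\artanh(\lambda\,\cdot)$ is Lipschitz on $[-1,1]$ and $L\ll\sqrt p$, so
$$E_\theta f=\sin(tJ_u(\theta)+b)+o(1),\qquad\text{where }J_u(\theta)=\artanh\frac{\lambda u^T\theta}{\sqrt{p+\|\theta\|^2}}.$$
Since $R\ll\sqrt p$, we also have $J_u(\theta)=o(1)$ and $\|\sqrt p\,\nabla J_u(\theta)-\lambda u\|=o(1)$.

Suppose $\|\theta-\theta'\|\geq2\beta\sqrt p/(\lambda^2L)$, and let $u=(\theta-\theta')^\circ$. For large $p$,
$$J_u(\theta)-J_u(\theta')=(\lambda+o(1))\frac{\|\theta-\theta'\|}{\sqrt p}\geq\frac{2\beta}L.$$
We can then choose $t$ and $b$ on their grids so that, modulo $2\pi$, $tJ_u(\theta)+b=\beta+o(1)$ and $tJ_u(\theta')+b=-\beta+o(1)$. This gives $E_\theta f-E_{\theta'}f=2\sin\beta+o(1)$, which violates (\ref{eq:nec}). Therefore $\omega(d,R)\leq\pi\beta\sqrt p/(\lambda^3\log d)$ for large $p$. Let $\lambda\uparrow1$ and $\beta\downarrow\beta_0$.
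\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:JS}]
For the lower bounds, we find a pair (\ref{eq:pair}) whose two objective functions differ by at most $\gamma/3$ at every $\eta$. A $\gamma/3$-minimizer for $P_+$ is then a $\gamma$-minimizer for both, and it is at distance at least $\|\theta\|$ from $\theta$ or from $-\theta$. Only the first expectation in (\ref{eq:JS}) depends on $P$.

For (i), take the pair of Theorem \ref{thm:lower}(ii) with $\tau=\epsilon/3$. By (\ref{eq:taylor}), the objectives differ by at most $\kappa\epsilon/6+\kappa^2/8\leq\gamma/3$.

For (ii), the Taylor coefficients $c_j$ of $\log\cosh(t/2)$ satisfy $\sum_j|c_j|2^j=-\log\cos1<2/3$. On $[-\kappa,\kappa]$, the function $\log(2\,\sig(t))$ is thus within $\frac23(\kappa/2)^{k+1}=\gamma/6$ of a polynomial of degree at most $k$. The functions $w^Tg$, $w\in\W$, span a space of bounded functions of dimension at most $d$. Apply Theorem \ref{thm:lower}(i) to the monomials of degree at most $k$ in a basis of this space, padded with zeros to a total of $(d+1)^k$ features. The polynomial in $w^Tg$ has the same mean under $P_+$ and $P_-$ for every $w\in\W$, so the objectives differ by at most $\gamma/3$.

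For the converse, use the features (\ref{eq:features}) on the event of Lemma \ref{lem:approx}. Take $s=1$ and the given $\ell_1$ ball in case (i), and take $s=\log d$ and $\W=\frac\kappa2\W_s$ in case (ii). In both cases $\W$ is symmetric, $|w^Tg|\leq\kappa$ on $\W$, and $\W\supset\frac\kappa4\W_s$. In case (i) the inclusion holds because $\|w\|_1\leq2\sqrt2e^{1/16}\leq4$ on $\W_1$. Write $\|z\|_\W=\sup_{w\in\W}w^Tz$. By (\ref{eq:taylor}),
$$0\leq\tfrac12\|E_Pg-E_\eta g\|_\W-\JS_g(P,P_\eta)\leq\kappa^2/4.$$
Since $\|E_Pg-E_\theta g\|_\W\leq2\kappa\epsilon$, any $\kappa\epsilon$-minimizer has $\|E_\theta g-E_\eta g\|_\W\leq7\kappa\epsilon$. Now (\ref{eq:sep}) gives $1\wedge r\|\eta-\theta\|\leq224\epsilon$, and so $\|\eta-\theta\|\lesssim\epsilon/r$ for small $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:MMD}]
Let $(g_\alpha)$ be an orthonormal basis of the reproducing kernel Hilbert space, and let $\mu$ be the counting measure. Then $\sum_\alpha g_\alpha(x)^2=K(x,x)\leq1$ and $\MMD(P,P')=\|E_Pg-E_{P'}g\|_{L_2(\mu)}$. Lemma \ref{lem:hide} in setting (b), with $q=2$ and $B=3\epsilon/\gamma$, gives a pair with $\MMD(P_+,P_-)\leq\gamma/3$ and $\|\theta\|\gtrsim\epsilon\sqrt p/\log(e\epsilon/\gamma)$. By the triangle inequality, the two objectives differ by at most $\gamma/3$. We conclude as in the previous proof.
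\end{proof}

\end{document}
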